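# Single-Letter Designs of Fixed Size: From Linear Deterministic to Gaussian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** El-Halabi, Liu, Georghiades and Shamai approximated the secrecy capacity of a dirty-paper channel by optimizing a single-letter expression in a linear deterministic model and copying the solution to the Gaussian model. They asked how far this method reaches. We justify it for arbitrary linear Gaussian networks, provided that the design has fixed size and the deterministic model has large characteristic.

First, let the inputs and auxiliary variables be built by a fixed sequence of linear operations and truncations, with coefficients rational in the gains and scale factors. Then every mutual information agrees in the Gaussian and lower-triangular deterministic models to within $c\log(2/\delta)$ bits. This holds at all signal strengths, outside a fraction $\delta$ of the gains and scale factors, and $c$ depends only on the design.

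Second, for complex channels and Gaussian auxiliaries of fixed dimension, no gains need to be excluded. Two single-letter regions are within a constant in rate and log-power for all gains if and only if their shift-invariant deterministic counterparts have the same closure in all large characteristics.

Third, the gap to the best linear deterministic model can be exponential in the number of receivers.

**Index Terms:** Constant-gap approximation, dirty-paper coding, information-theoretic security, linear deterministic model, single-letter bounds.

## I. Introduction

A common way to study a Gaussian network is to solve a linear deterministic version of it first [1]. The deterministic solution suggests a Gaussian scheme, and a separate analysis then shows that this scheme loses a bounded number of bits. The two-user interference channel [2] is a standard example.

El-Halabi, Liu, Georghiades and Shamai [3] proposed a more systematic route. They took a single-letter rate for the wiretap channel with side information and found the best auxiliary variable in the deterministic model. They then used the same formula for that variable in the Gaussian model, which gave the degraded secrecy capacity to within half a bit. They closed by asking to what extent this works for more complex networks.

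There are reasons for doubt. The customary deterministic model can miss the capacity of a relay network by an unbounded amount [1], [4], and the deterministic models that repair this are nonlinear [1], [5]. Moreover, many deterministic schemes select or discard signal levels. Their Gaussian counterparts use discrete constellations, whose performance depends on arithmetic properties of the gains. Such schemes are usually analyzed only in degrees of freedom [6], [7].

The closest earlier work is by Niesen and Maddah-Ali [8]. They introduced a lower-triangular deterministic model and obtained a constant gap for the X channel outside a small set of gains. We use their model, over a larger field, and their form of approximation. Translations for other particular networks appear in [9], [10].

We prove three results that are not tied to a particular network.

- **Every design of fixed size translates** (Theorem 1). The design may use truncations and linear operations with coefficients rational in the gains and scale factors. Replacing truncation by rounding changes each mutual information by a bounded amount, outside a small set of those parameters.
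- **For Gaussian auxiliaries, the deterministic model is an exact test** (Theorems 2 and 3). For complex channels and fixed dimensions, a gap in rate and log-power that is bounded over all gains is equivalent to a zero gap for shift-invariant deterministic designs.
- **The gap can be exponential** in the number of receivers, for every choice of linear model (Theorem 4).

The first two results require the characteristic to exceed a threshold that depends on the design or expression. They compare single-letter expressions, and do not assert that a given expression is tight.

The proof of Theorem 1 adapts the nondivergence argument of Kleinbock and Margulis [11]. It also uses an idea from [12], [13]: submodularity forces an extremal subspace to be rational. Theorem 2 rests on quantifier elimination for valued fields [14]. It is a relative of the theory of logarithmic limit sets [15] and of work on bounded ratios of principal minors [16].

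Sec. II treats designs with truncations and applies the result to a secrecy problem. Sec. III treats Gaussian auxiliaries, and Sec. IV gives the lower bound. Sec. V discusses what remains open. The technical proofs are in the appendices. Logarithms are to base 2.

## II. Translating a Design

### A. Gaussian and Linear Deterministic Models

Let $\mathbb F=\mathbb F_q((D))$ be the field of Laurent series over $\mathbb F_q$, and let $\mathcal O=\mathbb F_q[[D]]$. The coefficients of a series are its signal levels, and multiplication by $D$ is the down-shift. We use one notation for both models.

| | Gaussian model | Deterministic model |
|---|---|---|
| Field | $\mathbb R$ | $\mathbb F$ |
| Size $\lVert x\rVert$ | absolute value | $2^{-j}$, where $D^j$ is the lowest power in $x$ |
| Source | standard Gaussian | uniform on $\mathcal O$ |
| Rounding $[x]$ | nearest integer | terms with negative powers of $D$ |
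| Range $\Lambda$ of rounding | $\mathbb Z$ | $D^{-1}\mathbb F_q[D^{-1}]$ |
| Parameter with exponent $n$ | $2^n\theta$, with $\theta\in[1,2)$ | $D^{-n}\theta$, with $\theta\in1+D\mathcal O$ |
| Unit of information | bit | $q$-ary digit |

Vectors carry the Euclidean norm over $\mathbb R$ and the maximum norm over $\mathbb F$. We put $\{x\}=x-[x]$. We write $\operatorname{Log}$ for $\log_2$ in the Gaussian model and for $\log_q$ in the deterministic model. The factor $\theta$ is called the *mantissa* of a parameter.

Consider $Y=hX+gS+N$ over $\mathbb F$, where $N$ is a source. The noise erases the levels in $\mathcal O$, so observing $Y$ amounts to observing $[hX+gS]$. With $q=2$ and unit mantissas, this is the model used in [3]. General mantissas act as lower-triangular Toeplitz matrices, as in [8].

### B. Designs and Their Translation

Let $t=(t_1,\dots,t_r)$ be parameters. They include the channel gains and any scale factors chosen by the designer.

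A *circuit* consists of independent sources $\xi_1,\dots,\xi_m$ and rounded variables

$$z_k=\Big[\sum_{j=1}^m a_{kj}(t)\,\xi_j+\sum_{j<k}b_{kj}(t)\,z_j\Big],\qquad k=1,\dots,l,\tag{1}$$

where $a_{kj},b_{kj}\in\mathbb Q(t)$. A *signal* is a linear form in $(\xi,z)$ with coefficients in $\mathbb Q(t)$.

States, auxiliary variables, inputs and outputs are all signals. The choice $U=h_1X+g_1S$ in [3] uses no rounding. Modulo precoding, quantization and finite layered constellations use a few roundings. Gains may be tied together, as in $h_2=\beta h_1$ and $g_2=\beta g_1$.

A circuit can be run in either model, if the characteristic is large enough for its coefficients to make sense. The two usual constraints on a single-letter design then carry over exactly:

- If each variable is generated from its permitted parents and fresh sources, the required factorization holds in both models.
- A deterministic input satisfies $X\in\mathcal O$, so it can be written as $\{X\}$. Its Gaussian version is then bounded by $1/2$ and meets the unit power constraint.

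The next theorem shows that the mutual informations carry over as well.

**Theorem 1.** *Fix a circuit and two finite tuples $A,B$ of signals. There are constants $c$ and $p_0$ with the following property.*

*Take any exponents $n\in\mathbb Z^r$, any $\mathbb F_q$ of characteristic greater than $p_0$, and any $\delta\in(0,1)$. Draw all mantissas in both models independently and uniformly. Then, with probability at least $1-\delta$, either the two mutual informations are both infinite, or*

$$\big|I_{\mathbb R}(A;B)-I_{\mathbb F}(A;B)\big|\le c\log(2/\delta).\tag{2}$$

Here the mutual informations are computed for fixed parameters. The exceptional set may depend on $n$, but $c$ does not. Conditional mutual informations are covered whenever they are differences of finite unconditional ones.

The scale factors need random mantissas too. If $t_1=2$ exactly, then $(t_1-2)t_2\xi_1$ vanishes over $\mathbb R$, while its counterpart with $t_1=D^{-1}$ does not.

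The proof reduces entropies to counts of lattice points. For a matrix $L$ with $d$ independent columns, put

$$\nu(L)=\#\{\zeta\in\Lambda^d:\lVert L\zeta\rVert\le1\}.$$

Introduce an extra parameter $t_0$ with exponent $n_0\ge0$. With $a=(a_{kj})$ and $b=(b_{kj})$, define an invertible triangular matrix $L$ by

$$L(y,z)=\big(y/t_0,\ z-bz-ay/t_0\big).\tag{3}$$

For $\alpha\subseteq\{1,\dots,l\}$, let $L_\alpha$ be $L$ with the columns of $z_\alpha$ deleted.

**Lemma 1.** *Suppose that $\lVert t_0\rVert\ge\lVert a_{kj}(t)\rVert$ for all $k,j$. In either model,*

$$H(z_\alpha)=mn_0-\operatorname{Log}\nu(L_\alpha)+O(1),\tag{4}$$

*where the implied constant depends only on $m$ and $l$.*

The proof is in Appendix A.

The main step is to show that the count has the same typical value in both models. For a polynomial $f\in\overline{\mathbb Q}[t]$, let $\deg_n f$ be the largest value of $n\cdot e$ over the monomials $t^e$ of $f$. Extend this to quotients by subtraction, and to vectors by taking the maximum over coordinates.

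Let $L$ now be any matrix over $\mathbb Q(t)$ with $d$ independent columns. For a subspace $V\subseteq\overline{\mathbb Q}^{\,d}$ with basis $v_1,\dots,v_k$, define

$$\tau(V)=\deg_n(Lv_1\wedge\dots\wedge Lv_k),\qquad \tau_L(n)=\min_V\tau(V),\tag{5}$$

with $\tau(0)=0$. The value $\tau(V)$ does not depend on the basis. It takes only finitely many values, so the minimum exists.

**Proposition 1.** *There are $c$ and $p_0$, depending only on $L$, such that the following holds in the Gaussian model and in every deterministic model of characteristic greater than $p_0$. For all $n\in\mathbb Z^r$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\big|\operatorname{Log}\nu(L(t))+\tau_L(n)\big|\le c\log(2/\delta).$$

The proof is in Appendix B.

*Proof of Theorem 1.* Choose $n_0$ so large that the hypothesis of Lemma 1 holds in both models with probability at least $1-\delta$. Apply Proposition 1 to each $L_\alpha$. After a union bound and a rescaling of $\delta$, both models satisfy

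$$H(z_\alpha)=mn_0+\tau_{L_\alpha}(n_0,n)+O(\log(2/\delta))\tag{6}$$

for all $\alpha$, with probability at least $1-\delta$. The main term is the same in the two models. This proves (2) when $A$ and $B$ consist of rounded variables.

For general signals, add a parameter $t_*$ with exponent $n_*$. Append the coordinates of $[t_*A]$ and $[t_*B]$ to the circuit. Then (2) holds for these two tuples, with a constant independent of $n_*$.

As $n_*\to\infty$, we have $[t_*A]/t_*\to A$ and $[t_*B]/t_*\to B$. Data processing and lower semicontinuity of mutual information give

$$I([t_*A];[t_*B])\to I(A;B)$$

in both models. For each $n_*$, the bound holds with probability at least $1-\delta$. Hence, with at least that probability, it holds for infinitely many $n_*$. Passing to the limit along those values proves the theorem. ∎

For a rate expression, the theorem takes the following form.

**Corollary 1.** *Let $\Phi$ be a minimum of finitely many linear combinations of mutual informations between tuples of signals of a fixed circuit. There are $c$ and $p_0$ for which the following holds at all exponents.*

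*Suppose that, in one deterministic model of characteristic greater than $p_0$, the terms of $\Phi$ are finite and $\Phi\ge R$ with probability at least $1/2$. Then, in the Gaussian model, $\Phi\ge R-c\log(2/\delta)$ with probability at least $1-\delta$.*

*Proof.* Apply Theorem 1 to all terms, with total failure probability $\delta/2$. Suppose that the Gaussian conclusion failed with probability greater than $\delta$. The mantissas of the two models are independent, so the comparison would then fail with probability greater than $\delta/2$. ∎

### C. Secret Writing on Dirty Paper with Helpers

To illustrate the method, consider

$$Y=\sum_{j=0}^Mh_jX_j+fS+N,\qquad Z=\sum_{j=0}^Mg_jX_j+N'.\tag{7}$$

The transmitter sends $X_0$ and knows the interference $S$. Each of $M\ge1$ helpers sends $X_j$ using only its own independent randomness. The eavesdropper observes both $Z$ and $S$. The inputs have unit power, and $S,N,N'$ are independent standard Gaussians.

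Without interference, Xie and Ulukus [17] found $M/(M+1)$ secure degrees of freedom for almost all gains. We combine their alignment pattern with modulo precoding [18], and analyze the design only over $\mathbb F$.

**Corollary 2.** *Let all $h_j,g_j$ have exponent $n\ge1$, and let $f$ have any exponent. Outside a fraction $\delta$ of the mantissas, the secrecy capacity of (7) satisfies*

$$\Big|C_s-\frac{M}{M+1}\,n\Big|\le c_M\log(2/\delta).$$

*Proof.* Put $k=\lfloor n/(M+1)\rfloor$, and let $s$ be a scale factor with exponent $k$. For $1\le j\le M$, put

$$\lambda_j=\frac{g_jh_0}{g_0h_j},\qquad u_j=[s\xi_j],\qquad v_j=[s\xi_j'].$$

Use the inputs

$$X_j=\Big\{\frac{h_0u_j}{h_js}\Big\},\qquad X_0=\Big\{\sum_j\frac{\lambda_jv_j}{s}-\frac{fS}{h_0}\Big\}.$$

Since $v=(v_1,\dots,v_M)$ is independent of $S$, the wiretap coding theorem [19] gives the rate $I(v;Y)-I(v;Z,S)$.

Over $\mathbb F$, the map $\{\cdot\}$ is additive, and each $u_j$ and $v_j$ consists of $k$ uniform digits. Given $S$, the output $Z$ depends on $v$ only through the sums $u_j+v_j$. Hence $I(v;Z,S)=0$.

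The receiver can compute

$$\{Y/h_0\}=\Big(\sum_ju_j+\sum_j\lambda_jv_j\Big)\Big/s+N/h_0 .$$

Two values of $v$ can therefore be confused only if their difference $w$ satisfies $\lVert\{\sum_j\lambda_jw_j\}\rVert\le2^{k-n}$.

The $\lambda_j$ are independent and uniform on $1+D\mathcal O$. So for $w\ne0$ this fractional part is uniform on $\mathcal O$, and the event has probability $q^{k-n}$. The expected number of such $w$ is at most $q^{(M+1)k-n}\le1$. With probability at least $1/2$ there is at most one, and then $I(v;Y)\ge Mk-1$. Corollary 1 now gives the lower bound.

For the upper bound we follow [17]. Consider a code of length $b$, and condition throughout on the interference sequence. Put $T_j=2^{n+1}\sqrt{M+1}\,X_j+N_j$ with fresh noises, and let $a_j=I(X_j^b;T_j^b)$.

Both outputs are degraded versions of $T=(T_j)$. Changing a gain by a bounded factor changes $a_j$ by $O(b)$. Secrecy and reliability therefore give

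$$bR\le I(X^b;T^b)-I(X^b;Z^b)+o(b)\le\sum_{j\ge1}a_j+O(b),$$

$$bR\le I(X_0^b;Y^b)+o(b)\le bn-a_j+O(b),\qquad j=1,\dots,M.$$

Adding these $M+1$ inequalities yields $(M+1)R\le Mn+O(1)$. ∎

The achievability proof did not have to examine carries, minimum distances or Gaussian tails. Theorem 1 accounts for all of them.

## III. Optimizing over Gaussian Auxiliary Variables

Theorem 1 translates one design and excludes some gains. For Gaussian auxiliaries we can compare the two optimization problems as a whole, for every gain. The designs may now depend on the gains in any way, for instance through eigenvectors or a case analysis.

### A. Gaussian and Linear Deterministic Models

In this section the Gaussian model is complex. Sources are $\mathcal{CN}(0,1)$, and $\lVert x\rVert=|x|^2$. Two uses of a real channel form one use of a complex channel with real gains.

On the deterministic side, let $\mathbb K_p$ be the algebraic closure of $\mathbb F_p((D))$, with the unique extension of $\lVert\cdot\rVert$. Any finitely many elements of $\mathbb K_p$ lie in a field $\mathbb F_q((D'))$ with $\lVert D'\rVert=2^{-1/e}$ for some integer $e$. We work in that field as in Sec. II and count each digit as $1/e$ bit. Thus $\mathbb K_p$ allows larger alphabets and finer levels.

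Fix the dimensions of the variables in a single-letter expression. Generate each variable as a linear function of its permitted parents and fresh sources. Over $\mathbb C$, this gives the circularly symmetric Gaussian distributions with the prescribed factorization. Over $\mathbb K_p$, it gives the *shift-invariant* linear designs, in which every coefficient acts on the levels by convolution.

In both cases the variables are the coordinates of

$$V=\mathsf M(\mathbf H,a)\,\xi .\tag{8}$$

Here $\mathbf H$ lists the gains, $a$ lists the free coefficients, and $\mathsf M$ is a fixed matrix of integer polynomials.

For a set $\alpha$ of rows, let $\mu$ range over the $|\alpha|\times|\alpha|$ minors in those rows. Up to a normalization that cancels in mutual informations, the differential entropy of $V_\alpha$ is

$$h_\alpha=\log\sum_\mu\lVert\mu\rVert\quad\text{over }\mathbb C,\qquad h_\alpha=\log\max_\mu\lVert\mu\rVert\quad\text{over }\mathbb K_p.\tag{9}$$

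The first formula is the Cauchy–Binet identity. For the second, $V_\alpha$ is uniform on the module generated by the columns, and the volume of that module is given by the largest minor. Singular marginals have $h_\alpha=-\infty$. For a single row, $h_\alpha$ is the log-power of that variable.

Let $\mathcal E(\mathbf H)$ be the set of all vectors $(h_\alpha)_\alpha$ obtained as $a$ varies. We use the maximum distance between vectors, with $-\infty$ at distance zero from itself and at infinite distance from every real number. Two sets are *within $c$* if each point of either is within $c$ of some point of the other.

### B. Matching the Two Models

For a finite list $\mathcal P$ of integer polynomials, the *mismatch* $\operatorname{mis}(\mathbf H,\mathbf G)$ is the distance between the vectors

$$(\log\lVert P(\mathbf H)\rVert)_{P\in\mathcal P}\qquad\text{and}\qquad(\log\lVert P(\mathbf G)\rVert)_{P\in\mathcal P}.$$

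The customary deterministic model matches only the sizes of the individual gains. The next theorem shows that finitely many further quantities are enough, and that they can always be matched.

**Theorem 2.** *For every $\mathsf M$ there are a finite list $\mathcal P$ and constants $c,p_0$ such that the following hold for each prime $p>p_0$.*

1. *For all gains $\mathbf H$ over $\mathbb C$ and $\mathbf G$ over $\mathbb K_p$, the sets $\mathcal E(\mathbf H)$ and $\mathcal E(\mathbf G)$ are within $c\,(1+\operatorname{mis}(\mathbf H,\mathbf G))$.*
2. *For every $\mathbf H$ there is a $\mathbf G$ with mismatch at most $c$, and for every $\mathbf G$ there is such an $\mathbf H$.*

*Any finitely many polynomials may be added to $\mathcal P$, at the cost of increasing $c$ and $p_0$.*

Both parts follow from one lemma, which is proved in Appendix C.

**Lemma 2.** *Let $f_1,\dots,f_s$ be integer polynomials in $(\mathbf H,a)$. Let $\mathcal A(\mathbf H)$ be the set of vectors $(\log\lVert f_i(\mathbf H,a)\rVert)_i$ obtained as $a$ varies. There are a finite list $\mathcal P$ of nonconstant polynomials and constants $c,p_0$ such that $\mathcal A(\mathbf H)$ and $\mathcal A(\mathbf G)$ are within $c\,(1+\operatorname{mis}(\mathbf H,\mathbf G))$ for all $\mathbf H$ over $\mathbb C$ and all $\mathbf G$ over $\mathbb K_p$ with $p>p_0$.*

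*Proof of Theorem 2.* For part 1, apply Lemma 2 to all minors of $\mathsf M$. In (9), the logarithms of the sum and of the maximum differ by at most the logarithm of the number of minors. Part 1 remains true if $\mathcal P$ is enlarged.

For part 2, apply Lemma 2 again. This time the $f_i$ are the members of $\mathcal P$, and the gains play the role of $a$. No parameters remain, so the mismatch term in the lemma is absent. ∎

For example, include the individual gains in $\mathcal P$, and let $\mathsf M$ describe a relay network with independent inputs. Then every Gaussian relay network has a linear deterministic model with the same links, in which all cut values are correct to within a constant independent of the gains. By the capacity theorems of [1], the same holds for the unicast capacities. The failures exhibited in [1], [4] can therefore be repaired without giving up linearity.

### C. A Criterion for a Constant Gap

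A *single-letter region* $\mathcal R(\mathbf H)$ consists of the pairs $(R,\pi)$ of real vectors for which some design (8) satisfies

$$w_i\cdot R\le I_i\quad\text{for all }i,\qquad h_{\{j\}}\le\pi_j\quad\text{for all input rows }j.\tag{10}$$

There are finitely many constraints, and each $w_i$ is nonnegative and nonzero. Each $I_i$ is a fixed linear combination of mutual informations, and the entropies that it involves are required to be finite. The vector $\pi$ lists the allowed log-powers.

Write $\mathcal R'\preceq_c\mathcal R$ if $(R,\pi)\in\mathcal R'$ implies $(R-c\mathbf 1,\pi+c\mathbf 1)\in\mathcal R$.

**Theorem 3.** *For two single-letter regions with the same gains and with variables of fixed dimensions, the following are equivalent.*

1. *There is a constant $c$ such that $\mathcal R'(\mathbf H)\preceq_c\mathcal R(\mathbf H)$ for all complex gains $\mathbf H$.*
2. *For every sufficiently large prime $p$, all gains $\mathbf G$ over $\mathbb K_p$ and all $\varepsilon>0$, we have $\mathcal R'(\mathbf G)\preceq_\varepsilon\mathcal R(\mathbf G)$.*

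*Proof.* Use Theorem 2 with one list $\mathcal P$ for both regions. A bounded change in the entropies changes each right-hand side of (10) by a bounded amount. This is absorbed by a bounded shift of $(R,\pi)$.

Assume statement 2. Given $\mathbf H$, choose a matching $\mathbf G$. Pass from $\mathcal R'(\mathbf H)$ to $\mathcal R'(\mathbf G)$, then to $\mathcal R(\mathbf G)$, and then to $\mathcal R(\mathbf H)$. This proves statement 1.

Assume statement 1. The same argument gives $\mathcal R'(\mathbf G)\preceq_{c'}\mathcal R(\mathbf G)$, with $c'$ independent of $\mathbf G$.

The map $x\mapsto x^p$ is an automorphism of $\mathbb K_p$. Applied to all gains and coefficients, it multiplies every entropy in (9) by $p$. It therefore dilates both regions by $p$. Applying it $j$ times shows that $c'$ can be replaced by $c'/p^j$, for every $j$. ∎

Suppose that $\mathcal R$ is an inner bound and $\mathcal R'$ is an outer bound for a Gaussian network. Then statement 1 is an approximate capacity theorem, and statement 2 is a problem in linear algebra. The shift in power can be converted into bits whenever a bounded change of power moves the outer bound by a bounded amount, as it does for cut-set bounds.

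The reverse implication is also useful. A strict deterministic gap in arbitrarily large characteristics rules out every Gaussian choice of auxiliaries of the given dimensions.

## IV. The Size of the Gap

Familiar constant-gap results have gaps that grow polynomially with the size of the network [1], [5]. No such bound is possible in Theorem 2. This remains true if we allow any field, any matrices and any normalization.

**Theorem 4.** *There is an absolute constant $\gamma>0$ such that the following holds for all sufficiently large $k$. There is a Gaussian channel with a three-dimensional standard input $\xi$ and $3k+10$ scalar outputs $Y_\ell$ such that*

$$\max_\alpha\Big|\,I(\xi;Y_\alpha)-\sigma\dim\sum_{\ell\in\alpha}W_\ell\,\Big|\ge\gamma\,\frac{2^k}{k}$$

*for every $\sigma>0$ and all subspaces $W_\ell$ of a finite-dimensional vector space over any field.*

To apply this to a linear deterministic channel, let $W_\ell$ be the row space of receiver $\ell$. The proof encodes arithmetic in linear dependences, following the classical construction of von Staudt.

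*Proof.* Write $\xi=(x,y,z)$. Put $s_{-1}=1$ and $s_j=2^{-2^j}$ for $0\le j\le k$. Use the forms $x$, $y$, $z$, the form $e=z-x/2-y/2$, and the forms

$$a_j=y-s_jx,\qquad b_j=z-s_jy,\qquad c_j=z-s_jx,\qquad -1\le j\le k.$$

For each form $\ell$, let $Y_\ell=\ell/s_k+N_\ell$ in the complex model. Put $n=2^{k+1}$ and $r(\alpha)=I(\xi;Y_\alpha)$.

For $|\alpha|\le4$, the Cauchy–Binet identity gives three facts:

- $r(\alpha)\le n\operatorname{rank}(\alpha)+O(1)$;
- $r(\alpha)\ge n|\alpha|$ if the forms have an $|\alpha|\times|\alpha|$ minor equal to $\pm1$;
- $r(\{a_k,y\})=n+O(1)$.

Suppose that some subspaces approximate $r$ to within $\varepsilon$, where $\varepsilon\ge1$. Multiply all dimensions and ranks by $\sigma$. All implied constants below are absolute.

*Step 1: Normalization.* We alter each subspace by $O(\varepsilon)$ dimensions. This changes the dimension of any sum of at most four subspaces by $O(\varepsilon)$.

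First make $W_x,W_y,W_z$ independent and of equal dimension $n+O(\varepsilon)$. Identify their sum with $E^3$.

By the first two facts, $W_{a_j}$ lies in $W_x+W_y$ and is complementary there to $W_x$, up to $O(\varepsilon)$ dimensions. Intersect it with $W_x+W_y$, and take a complement of its intersection with $W_x$. The result is the graph of a partial linear map, which we extend to all of $E$. Treating the other subspaces in the same way gives

$$W_{a_j}=\{(-A_jv,v,0)\},\qquad W_{b_j}=\{(0,-B_jv,v)\},$$

$$W_{c_j}=\{(-C_jv,0,v)\},\qquad W_e=\{(-Pv,-Qv,v)\},$$

where $v$ ranges over $E$.

The pairs $\{a_{-1},y\}$ and $\{b_{-1},z\}$ show that $A_{-1}$ and $B_{-1}$ have corank $O(\varepsilon)$. Alter them to be invertible, and choose the identifications with $E$ so that both are the identity.

*Step 2: Relations.* Write $A\approx B$ if $A-B$ has rank $O(\varepsilon)$. We have

$$\dim(W_{a_i}+W_{b_j}+W_{c_l})=2\dim E+\operatorname{rank}(A_iB_j-C_l).$$

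The three forms are dependent when $s_is_j=s_l$, and in that case $A_iB_j\approx C_l$. Consequently

$$A_j\approx B_j\approx C_j,\qquad A_{j+1}\approx A_j^2\quad(0\le j<k).$$

The triples $\{e,c_0,y\}$, $\{e,b_0,x\}$ and $\{e,c_{-1},a_{-1}\}$ are also dependent. They give $P\approx C_0$, $Q\approx B_0$ and $P+Q\approx I$. Hence $2A_0\approx I$.

*Step 3: Conclusion.* In characteristic 2, the last relation already forces $n=O(\varepsilon)$.

In any other characteristic, each $s_j$ is a nonzero element of the field, and $A_0\approx s_0I$. Since $A_j^2-s_j^2I=(A_j+s_jI)(A_j-s_jI)$,

$$\operatorname{rank}(A_{j+1}-s_{j+1}I)\le\operatorname{rank}(A_j-s_jI)+O(\varepsilon).$$

Thus $\operatorname{rank}A_k\ge n-O(k\varepsilon)$, and so $\dim(W_{a_k}+W_y)\ge2n-O(k\varepsilon)$. The third fact says that this dimension is $n+O(\varepsilon)$. Therefore $n=O(k\varepsilon)$, which proves the theorem. ∎

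## V. Concluding Remarks

The translation proposed in [3] works well beyond the channel for which it was introduced. In large characteristic, any fixed circuit of linear operations and truncations has the same mutual informations in both models, up to a constant and outside a small set of parameters. For complex Gaussian auxiliaries of fixed dimension, no gains are excluded, and the deterministic model decides whether a constant gap in rate and log-power exists.

Three limits should be kept in mind. First, designs whose size grows with the signal-to-noise ratio, such as asymptotic interference alignment, are not covered with a uniform constant. Second, a side condition such as $I(U;Y)\ge I(U;S)$, which arises for secret keys in [3], is preserved only up to a constant. Third, our proof of Theorem 2 gives no value for its constant. Theorem 4 shows that it can be exponentially large, and a matching upper bound remains to be found.

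## Appendix A: Proof of Lemma 1

Put $y=[t_0\xi]$ and $\zeta=(y,z)$. The source densities are bounded and $L$ is triangular, so

$$H(\zeta)\ge H(y)\ge mn_0-O(1),\qquad \operatorname{Log}\nu(L)\le mn_0+O(1).\tag{11}$$

Consider the Gaussian model first. The entries of $z-bz-a\xi$ are rounding errors. The entries of $a\xi-ay/t_0=a\{t_0\xi\}/t_0$ are bounded by hypothesis. Hence $\lVert L\zeta\rVert\le C(1+\lVert\xi\rVert)$.

The integer $J=1+\lfloor\lVert L\zeta\rVert\rfloor$ therefore has bounded mean, so $H(J)+\mathbb E\log J=O(1)$. A ball of radius $J+1$ is covered by $(CJ)^{m+l}$ sets of diameter at most 1.

Among lattice points with a given $z_\alpha$, at most $\nu(L_\alpha)$ have their image under $L$ in any one of these sets. Thus

$$H(\zeta\mid z_\alpha)\le\log\nu(L_\alpha)+O(1).$$

Together with (11), this proves the lower bound in (4).

For the upper bound, condition on $J$. For each possible value of $z_\alpha$, choose one corresponding $\zeta$ with $\lVert L\zeta\rVert\le J$. Add to it each point counted by $\nu(L_\alpha)$, padded with zeros in the positions $\alpha$.

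All the resulting points are distinct, and their images have norm at most $J+1$. There are at most $(CJ)^{m+l}\nu(L)$ such points. Hence

$$H(z_\alpha)\le\log\nu(L)-\log\nu(L_\alpha)+O(1),$$

and (11) gives the upper bound.

In the deterministic model, $\lVert L\zeta\rVert\le1$ always, and the unit ball is a group. The same two counts apply, with no need for $J$ or for a covering. ∎

## Appendix B: Proof of Proposition 1

Write $L=P/Q$, where $P$ is a matrix of integer polynomials and $Q$ is an integer polynomial. Put $\rho=2^{\deg_nQ}$. Take the characteristic large enough that no nonzero coefficient of $Q$, or of a maximal minor of $P$, vanishes. Then $L(t)$ is defined and injective almost surely.

Throughout, $C$ and $\gamma$ denote positive constants that do not depend on $n$ or $q$.

### A. Counts and Covolumes

Let $\mathsf R$ be $\mathbb Z$ or $\mathbb F_q[D^{-1}]$, and let $\mathsf K$ be its fraction field. For a $k$-dimensional subspace $V\subseteq\mathsf K^d$, let $w_V$ be the wedge product of a basis of $V\cap\mathsf R^d$. As a function of the mantissas, define

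$$\psi_V(\theta)=\rho^{-k}\,\lVert(\wedge^kP(t))\,w_V\rVert,\qquad\psi_0=1.$$

We use two standard facts from the geometry of numbers; see [20] for $\mathbb R$ and [21] for $\mathbb F$. Let $\lambda_1\le\dots\le\lambda_d$ be the successive minima of $L(t)\mathsf R^d$. Then:

- $\operatorname{Log}\nu(L(t))=\sum_i\max\{0,-\log\lambda_i\}+O(1)$;
- the least covolume of a sublattice of rank $k$ is $\lambda_1\cdots\lambda_k$, up to a factor depending only on $d$.

Over $\mathbb F$ both statements are exact, because the lattice has an orthogonal basis. It follows that

$$\operatorname{Log}\nu(L(t))=-\min_V\log\psi_V+O\big(1+\big|\log(\lVert Q(t)\rVert/\rho)\big|\big).\tag{12}$$

For decomposable multivectors $u,v,w$, we also have

$$\lVert u\rVert\,\lVert u\wedge v\wedge w\rVert\le\lVert u\wedge v\rVert\,\lVert u\wedge w\rVert.\tag{13}$$

This is Hadamard's inequality in the quotient by the span of $u$. It holds for the Euclidean norm, and for the maximum norm over any non-archimedean valued field. Passing from a sublattice to its saturation cannot increase covolume. Hence

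$$\psi_{V\cap V'}\,\psi_{V+V'}\le\psi_V\,\psi_{V'}.\tag{14}$$

### B. Small Values of Polynomials

A *cube* is a dyadic subcube of $[1,2)^r$, or a coset of $(D^j\mathcal O)^r$ inside $(1+D\mathcal O)^r$. Cubes form a tree under inclusion. Write $|f|_{\mathcal Q}=\sup_{\mathcal Q}\lVert f\rVert$, and let $\Pr_{\mathcal Q}$ be uniform probability on $\mathcal Q$.

**Lemma 3.** *Let $f$ be a polynomial map in $\theta$, of bounded degree and with a bounded number of components. Then:*

1. *$\Pr_{\mathcal Q}(\lVert f\rVert<\varepsilon|f|_{\mathcal Q})\le C\varepsilon^\gamma$ for every cube $\mathcal Q$;*
2. *$|f|_{\mathcal Q'}\ge|f|_{\mathcal Q}/C$ if $\mathcal Q'$ is a child of $\mathcal Q$;*
3. *on the largest cube, $|f|_{\mathcal Q}$ is within a factor $C$ of the largest size of a coefficient of $f$.*

*Proof.* Rescale $\mathcal Q$ to $[0,1)^r$ or $\mathcal O^r$. Let $m(f)$ be the largest size of a coefficient in these coordinates. Clearly $|f|_{\mathcal Q}\le Cm(f)$. We claim that

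$$\Pr\nolimits_{\mathcal Q}\big(\lVert f\rVert<\varepsilon\,m(f)\big)\le C\varepsilon^\gamma.$$

It is enough to treat a component that contains the largest coefficient.

For $r=1$, factor $f=a\prod_i(x-x_i)$ over the algebraic closure. Then $m(f)\le C\lVert a\rVert\prod_i\max\{1,\lVert x_i\rVert\}$. In both models, each event $\lVert x-x_i\rVert<\eta\max\{1,\lVert x_i\rVert\}$ has probability at most $4\eta$. A union bound proves the claim.

For $r>1$, view $f$ as a polynomial in its last variable. Apply induction, with $\sqrt\varepsilon$, to a coefficient polynomial in which $m(f)$ is attained. Then apply the case $r=1$, again with $\sqrt\varepsilon$.

The claim gives part 1. It also shows that $m(f)$ and $|f|_{\mathcal Q}$ are comparable. Parts 2 and 3 follow, because the affine changes of coordinates involved, and their inverses, have bounded coefficients. ∎

### C. All Subspaces at Once

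There are infinitely many subspaces, so a union bound over Lemma 3 is not available. The next lemma replaces it. It is a version of the argument in [11].

**Lemma 4.** *Let $A\subseteq B$ be subspaces, and let $\kappa>0$. Suppose that $|\psi_V|_{\mathcal Q}\ge\kappa$ whenever $A\subseteq V\subseteq B$. Then*

$$\Pr\nolimits_{\mathcal Q}\big(\psi_V<\varepsilon\kappa\text{ for some }V\text{ with }A\subseteq V\subseteq B\big)\le C\varepsilon^\gamma .$$

*Proof.* We use induction on $\dim B-\dim A$. If this is at most 1, there are at most two subspaces, and Lemma 3 applies.

Otherwise put $\eta=\varepsilon^{1/4}$, which we may assume to be small. Let $E$ be the set on which $\psi_A<\eta\kappa$ or $\psi_B<\eta\kappa$. By Lemma 3, $\Pr_{\mathcal Q}(E)\le C\eta^\gamma$.

Call a subcube *low* if, for some $V$ strictly between $A$ and $B$, the supremum of $\psi_V$ on it is less than $\kappa$. The cube $\mathcal Q$ is not low, and the maximal low subcubes are disjoint. By continuity, every strictly intermediate $V$ has $\psi_V\ge\kappa$ outside their union. It remains to treat the maximal low subcubes that are not contained in $E$.

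Let $\mathcal Q'$ be such a cube, and let $V'$ witness that it is low. Its parent is not low, so Lemma 3 gives $|\psi_V|_{\mathcal Q'}\ge\kappa/C\ge\eta\kappa$ for every strictly intermediate $V$. The bound $\eta\kappa$ also holds for $A$ and $B$, because $\mathcal Q'\not\subseteq E$.

Apply the induction hypothesis on $\mathcal Q'$ to the pairs $A\subseteq V'$ and $V'\subseteq B$. Outside a set of relative measure $C\eta^\gamma$, every subspace in either range has $\psi\ge\eta^2\kappa$. At such points, (14) and $\psi_{V'}<\kappa$ give

$$\psi_V\ge\frac{\psi_{V\cap V'}\,\psi_{V+V'}}{\psi_{V'}}\ge\eta^4\kappa=\varepsilon\kappa$$

for every $V$ between $A$ and $B$. Summing over the disjoint cubes $\mathcal Q'$ completes the induction. ∎

### D. The Common Value

Expand

$$(\wedge^kP(t))\,w=\sum_et^e\,C_ew,$$

where the $C_e$ are integer matrices. Let $V$ be a $k$-dimensional subspace over any field, and let $w$ be the wedge product of a basis. The *pattern* of $V$ consists of $k$ and the set $\{e:C_ew\ne0\}$.

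There are finitely many patterns, and they do not depend on $n$. Over $\overline{\mathbb Q}$, the pattern determines

$$\tau(V)=\max\{n\cdot e:C_ew\ne0\}-k\log\rho.\tag{15}$$

*Lower bound on the covolumes.* The existence of a subspace with a given pattern is a finite system of polynomial equations and inequations over $\mathbb Z$. If this system has no solution over $\overline{\mathbb Q}$, the Nullstellensatz shows that it has none in any field of sufficiently large characteristic. Choose $p_0$ accordingly. Then, in either model, every pattern that occurs over $\mathsf K$ also occurs over $\overline{\mathbb Q}$.

The vector $C_ew_V$ has entries in $\mathsf R$, so its norm is at least 1 if it is nonzero. The coefficient of $\theta^e$ in $(\wedge^kP(t))w_V$ then has norm at least $2^{n\cdot e}$.

By (15) and part 3 of Lemma 3, every $\psi_V$ has supremum at least $2^{\tau_L(n)}/C$ on the largest cube. Lemma 4, with $A=0$ and $B=\mathsf K^d$, gives

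$$\min_V\psi_V\ge\varepsilon\,2^{\tau_L(n)}/C\tag{16}$$

with probability at least $1-C\varepsilon^\gamma$.

*The minimum is attained by a rational subspace.* The function $2^{\deg_n}$ is a non-archimedean absolute value on $\overline{\mathbb Q}(t)$. Hence (13) gives

$$\tau(V\cap V')+\tau(V+V')\le\tau(V)+\tau(V').$$

The sum of two minimizers of $\tau$ is therefore a minimizer, so there is a unique largest one. Galois conjugation preserves patterns, and so it fixes this subspace. The subspace is thus defined over $\mathbb Q$.

*Upper bound on the least covolume.* For each pattern that occurs over $\mathbb Q$, fix one rational subspace with that pattern and a basis of its integer points. This is a finite list, independent of $n$. For every $n$, some member of the list attains $\tau_L(n)$.

In the Gaussian model, that member shows that

$$\min_V\psi_V\le C\,2^{\tau_L(n)}\qquad\text{for all }\theta.\tag{17}$$

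In the deterministic model, reduce its basis modulo the characteristic. The vectors remain independent, and the pattern can only shrink. So (17) holds there as well.

Finally, Lemma 3 gives $\varepsilon\le\lVert Q(t)\rVert/\rho\le C$ with probability at least $1-C\varepsilon^\gamma$. Substitute this, (16) and (17) into (12), and take $\varepsilon=(\delta/C)^{1/\gamma}$. ∎

## Appendix C: Proof of Lemma 2

We write valuations so that $v(xy)=v(x)+v(y)$, $v(x+y)\le\max\{v(x),v(y)\}$ and $v(0)=-\infty$.

Consider algebraically closed fields with a valuation onto a nonzero ordered group, such that every nonzero integer has value 0. Their theory is complete, by a theorem of Robinson. It eliminates quantifiers in the language with one sort for the field and one for the value group [14, Thm. 2.1.1].

We use the following consequence. There is a finite list $\mathcal P$ of nonconstant integer polynomials such that, in all these fields, the statement

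$$\text{there exists }a\text{ with }v(f_j(\mathbf H,a))=\gamma_j\text{ for all }j\tag{18}$$

is equivalent to one fixed Boolean combination of conditions on the values $\gamma_j$ and $v(P(\mathbf H))$, for $P\in\mathcal P$. Each condition is either a homogeneous linear inequality with integer coefficients, or the assertion that a value is $-\infty$.

Suppose that the lemma fails for this list. Then for each $i\in\mathbb N$ there are a prime $p_i>i$ and gains $\mathbf H_i,\mathbf G_i$ with

$$\rho_i=1+\operatorname{mis}(\mathbf H_i,\mathbf G_i)<\infty,$$

such that some point of $\mathcal A(\mathbf H_i)$ or $\mathcal A(\mathbf G_i)$ is farther than $i\rho_i$ from every point of the other set. Passing to a subsequence, assume that this point always lies on the same side.

Fix a nonprincipal ultrafilter. Let $K$ be the ultrapower of $\mathbb C$, and let $K'$ be the ultraproduct of the fields $\mathbb K_{p_i}$. Both are algebraically closed.

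Let $\Gamma$ be the ultrapower of $\mathbb R$, divided by the convex subgroup of sequences bounded by a constant multiple of $\rho_i$. This is an ordered group. It is nonzero, because the class of $(i\rho_i)$ is nonzero.

On both fields, let $v(x)$ be the class of $(\log\lVert x_i\rVert)$ in $\Gamma$. We check the hypotheses above.

- The map $v$ is a valuation, since $\lVert x+y\rVert\le4\max\{\lVert x\rVert,\lVert y\rVert\}$ and $\rho_i\ge1$.
- It is onto $\Gamma$, since $\log\lVert\cdot\rVert$ takes every rational value in each factor.
- Every nonzero integer has value 0. In $K'$, this uses $p_i\to\infty$.

Let $\mathbf H$ and $\mathbf G$ be the classes of the two sequences of gains. By the definition of $\rho_i$, we have $v(P(\mathbf H))=v(P(\mathbf G))$ for every $P\in\mathcal P$. Therefore (18) holds for exactly the same tuples $(\gamma_j)$ in $K$ and in $K'$.

Apply this to the tuple defined by the distant points. It gives a constant $C$ such that, for infinitely many $i$, the distant point is within $C\rho_i$ of a point of the other set. This is impossible once $i>C$. ∎
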